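# Sharp Convergence of Noisy Distributed Gradient Descent over Switching Directed Networks — Saddle Point Escape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy distributed gradient descent (**NDGD**) with step-size $\alpha$ is known to bring all agents within $O(\sqrt\alpha)$ of the local minimizers of a strict saddle objective after $O(\alpha^{-14})$ iterations. That result needs a fixed undirected network and local strong convexity of every agent's cost. We reduce the radius to $O(\alpha)$ and the time to $\tilde O(1/\alpha)$, drop the convexity requirement, and allow directed, time-varying networks. With mixing time $\tau$, reaching a small accuracy $\epsilon$ takes $\tilde\Theta(\tau/\epsilon)$ iterations of **NDGD** in the worst case. If the links among the $m$ agents may react to the iterates, saddle point escape has a noise threshold $\sigma^2=\tilde\Theta(m\alpha\tau^2)$, and the complexity in dimension $n$ becomes $\tilde\Theta(\tau\sqrt n/\epsilon)$.

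## I. Introduction

Networks of sensors, robots or learning machines often have to minimize a cost that no single member knows in full. We study

$$
f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad x\in\mathbb R^n, \tag{1}
$$

where agent $i$ holds the smooth, possibly non-convex cost $f_i$. Starting from a common point $x_i^0=x^0$, the agents run **NDGD**:

$$
x_i^{k+1}=\sum_{j=1}^m w_{ij}^k x_j^k-\alpha\big(\nabla f_i(x_i^k)+\xi_i^k\big). \tag{2}
$$

Here $W^k=(w_{ij}^k)$ is the mixing matrix at time $k$, and $\xi_i^k\sim\mathcal N(0,\sigma^2I_n)$. The parameters $\alpha,\sigma>0$ are constant.

Qin, Cantoni and Pu [1, Theorem III.2] show that, with high probability, all agents are $O(\sqrt\alpha)$-close to the local minimizers of $f$ after $O(\alpha^{-14})$ iterations. This amounts to $O(\epsilon^{-28})$ iterations for accuracy $\epsilon$. Their proof views (2) as noisy gradient descent on a penalized objective, which requires $W^k$ to be constant and symmetric.

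Directed or switching networks do not in general admit such an objective. A further difficulty arises when links depend on the agents' states. The disagreement among agents biases the average gradient, so a reactive network can act as a feedback controller that stabilizes a saddle point. This paper determines the complexity of (2) in both situations.

### A. Main contributions

- We prove that all agents enter an $O(\alpha)$ neighborhood of a common local minimizer within $\tilde O(1/\alpha)$ iterations and stay there over a prescribed horizon (Theorem III.2). The network may be directed and time-varying, and the minimizers need not be isolated. The local regularity and global gradient disagreement assumptions of [1] can both be deleted (Lemma II.1).
- If the network ignores the iterates, accuracy $\epsilon$ costs $\tilde O(\tau/\epsilon)$ iterations, with polylogarithmic dependence on $m$ and $n$. For a fixed problem with finitely many stationary points, the cost is $O(\epsilon^{-1}\log(1/\epsilon))$ (Theorem III.3 and Corollary III.1). This order is necessary even for strongly convex quadratics (Proposition III.1).
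- If the network reacts to the iterates, a variance of order $m\alpha\tau^2$ is sufficient and necessary for escape, up to logarithms. The complexity for small $\epsilon$ is then $\tilde\Theta(\tau\sqrt n/\epsilon)$ (Corollary III.1 and Theorem III.4).

### B. Related work

Distributed gradient descent over time-varying networks goes back to [2]. Under strong convexity, its $O(\alpha)$ bias is analyzed in [3]. A lower bound for a constant step-size appears in [4, Theorem 3], and Proposition III.1 adapts that argument to (2).

For non-convex costs, asymptotic avoidance of saddle points is proved in [5], [6]. Perturbed push-sum on switching digraphs converges asymptotically to local minimizers when there are no saddle points [7]. The closest finite-time results are [1], its precursor [8], and [9]. In [9], diffusion over a fixed network drives the centroid to an approximate second-order stationary point with gradient $O(\sqrt\alpha)$ in polynomial time. The methods of [10], [11] also have finite-time guarantees on fixed networks. They use additional tracking variables, so our lower bounds do not apply to them. We know of no earlier finite-time escape guarantee for (2) on switching networks.

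Several of our tools are borrowed. Coupling two trajectories, and arguing that a trajectory either descends or stays localized, come from [12], [13]. On a fixed symmetric network these ideas apply directly to the penalized objective, whereas here the coupling must be carried through the consensus dynamics. We also use an auxiliary sequence in the spirit of [14], the invariant cone argument of hyperbolic dynamics [15], and a change of measure with Pinsker's inequality as in [16].

Adversarial gradient errors can hold an algorithm near a saddle point, and larger perturbations can overcome them, as observed for Byzantine workers in [17]. In our lower bound every agent is honest and only the weights react.

### C. Paper Organization

Section II gives the assumptions and standard tools. Section III states the results and derives the upper bounds from three lemmas, which are proved in Section IV. Section V constructs the examples behind the lower bounds, and Section VI concludes.

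### D. Notation

The norm $\|\cdot\|$ is Euclidean or spectral, and $B(z,\rho)$ is a closed ball. For a stack $\hat v=(v_1,\dots,v_m)$ of vectors in $\mathbb R^n$, put

$$
\bar v=\frac1m\sum_i v_i,\qquad \|\hat v\|_\infty=\max_i\|v_i\|,\qquad \operatorname{diam}(\hat v)=\max_{i,j}\|v_i-v_j\|.
$$

Thus $\|v_i-\bar v\|\le\operatorname{diam}(\hat v)\le2\|\hat v\|_\infty$. For an $m\times m$ matrix $A$, we write $A\hat v$ for $(A\otimes I_n)\hat v$. The Dobrushin coefficient of a stochastic matrix is $\operatorname{dob}(A)=\frac12\max_{i,j}\sum_l|A_{il}-A_{jl}|\le1$. Tildes on $O$ and $\Theta$ hide powers of logarithms.

## II. Assumptions and Preliminary Results

### A. Definitions and Assumptions

**Definition II.1.** A point $x$ is *$(\theta,\gamma)$-stationary* if $\|\nabla f(x)\|\le\theta$ and $\lambda_{\min}(\nabla^2f(x))\ge-\gamma$.

**Assumption II.1 (Smoothness).** Every $f_i$ has an $L$-Lipschitz gradient and an $L_H$-Lipschitz Hessian, with $L,L_H>0$. Moreover, $\Delta:=f(x^0)-\inf f$ is finite.

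**Assumption II.2 (Working region).** There are $c\in(f(x^0),\infty]$, $D\ge0$ and $\theta>0$ such that $\|\nabla f_i-\nabla f_j\|\le D$ on $\mathcal S:=\{f<c\}$ for all $i,j$, and $\|\nabla f\|\ge\theta$ on $\{f=c\}$. The last condition is void if $c=\infty$.

**Assumption II.3 (Perturbations).** There is a filtration $(\mathcal F^k)_{k\ge0}$ such that $\hat\xi^k\sim\mathcal N(0,\sigma^2I_{mn})$ is $\mathcal F^{k+1}$-measurable and independent of $\mathcal F^k$.

**Assumption II.4 (Network).** Each $W^k$ is doubly stochastic and $\mathcal F^{k+1}$-measurable. For some integer $\tau\ge1$, every realization satisfies

$$
\operatorname{dob}(W^{k+\tau-1}\cdots W^k)\le\tfrac12\qquad\text{for all }k\ge0.
$$

The network is *oblivious* if the whole sequence $(W^k)$ is $\mathcal F^0$-measurable. This covers deterministic sequences and random ones independent of the noise. A general network satisfying Assumption II.4 is called *adaptive*.

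**Remark 1.** Let $W$ be a fixed symmetric mixing matrix whose second largest eigenvalue modulus is $\lambda_2<1$. Cauchy–Schwarz gives $\operatorname{dob}(W^t)\le\frac12\sqrt{2m}\,\lambda_2^t$. The networks of [1] are therefore covered with $\tau=\lceil\log(2m)/(2(1-\lambda_2))\rceil$. In general, an individual $W^k$ need be neither symmetric nor connected.

**Assumption II.5 (Landscape).** There are a nonempty closed set $\mathcal X^\star$ of local minimizers of $f$ and constants $\gamma,\mu\in(0,L]$ and $\delta>0$ such that:

i) every $(\theta,\gamma)$-stationary point of $\mathcal S$ lies within $\delta$ of $\mathcal X^\star$;

ii) if $\operatorname{dist}(x,\mathcal X^\star)\le\delta$ and $x^\star$ is a nearest point of $\mathcal X^\star$, then $\langle\nabla f(x),x-x^\star\rangle\ge\mu\|x-x^\star\|^2$.

Conditions of this kind are used in [12]. They concern only $f$ and allow a continuum of minimizers. By ii), the points in i) are within $\|\nabla f(x)\|/\mu$ of $\mathcal X^\star$. After decreasing $\delta$ and then $\theta$, we may and do assume that $L_H\delta\le\mu$ and $\theta\le\mu\delta$.

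**Definition II.2.** **NDGD** *attains accuracy $\epsilon$ at time $K_\epsilon$* if, at every $k\in[K_\epsilon,K_\epsilon+\tau]$, all agents lie within $\epsilon$ of a common local minimizer of $f$.

### B. Relationship to the Strict Saddle Property

The hypotheses of the next lemma follow from the strict saddle, Lipschitz and coercivity assumptions of [1]. Its proof is in Section IV-A.

**Lemma II.1.** *Let Assumption II.1 hold. Suppose that $f$ and $\|\nabla f\|$ are coercive and that $\lambda_{\min}(\nabla^2f)\ne0$ at every stationary point. Then Assumptions II.2 and II.5 hold with $\mathcal X^\star$ equal to the set of all local minimizers. This set is finite, and the balls $B(x^\star,\delta)$, $x^\star\in\mathcal X^\star$, are disjoint.*

### C. Other Useful Preliminary Results

**Proposition II.1.** *Under Assumption II.4, suppose that $\hat v^{k+1}=W^k\hat v^k+\hat h^k$ for $k\ge t$ and $\operatorname{diam}(\hat v^t)=0$. Then, for $k>t$,*

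$$
\operatorname{diam}(\hat v^k)\le2\tau\max_{t\le j<k}\operatorname{diam}(\hat h^j).
$$

*Proof.* A stochastic matrix satisfies $\operatorname{diam}(A\hat v)\le\operatorname{dob}(A)\operatorname{diam}(\hat v)$. This is classical for scalar entries [18], and it extends to vectors by projecting onto unit directions. A product of $l$ consecutive mixing matrices thus contracts the diameter by $2^{-\lfloor l/\tau\rfloor}$. Unroll the recursion and use $\sum_{l\ge0}2^{-\lfloor l/\tau\rfloor}=2\tau$. ∎

**Proposition II.2** ([19], [20]).

a) *If $G\sim\mathcal N(0,I_n)$ and $u>0$, then $\mathbb P[\|G\|>\sqrt n+\sqrt{2u}]\le e^{-u}$. For $n=1$, also $\mathbb P[|G|>u]\le2e^{-u^2/2}$.*

b) *(Azuma–Hoeffding.) If $M$ adapted indicators each have conditional mean at most $2/3$ given the past, then their sum is at least $5M/6$ with probability at most $e^{-M/18}$.*

c) *(Pinsker.) For every event $\mathcal A$, $|\mathbb P[\mathcal A]-\mathbb Q[\mathcal A]|\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb Q)/2}$.*

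## III. Main Results

Assumptions II.1–II.4 are in force for all upper bounds. Fix $p\in(0,1)$, an integer horizon $T\ge1$, and $\gamma\in(0,L]$. Whenever Assumption II.5 is used, $\gamma$ is the constant appearing there. The scales governing escape are

$$
\ell=\log\Big(e+\frac{\gamma\sqrt m}{L_H\alpha\sigma}\Big),\quad
r=\Big\lceil\frac{4\ell}{\alpha\gamma}\Big\rceil,\quad
R=\frac{\gamma}{40L_H\ell},\quad
g=\min\Big\{\frac\theta2,\frac{\gamma^2}{260L_H\ell^2}\Big\}. \tag{3}
$$

The noise level, consensus error and total error are measured by

$$
N=\sigma\Big(\sqrt n+\sqrt{2\log(4mT/p)}\Big),\quad
\zeta=4\alpha\tau(D+3N),\quad
\eta=\zeta+2N\sqrt{\frac{\alpha}{mL}}. \tag{4}
$$

We require

$$
\alpha\tau\le\frac{\gamma}{160L^2\ell},\qquad L\eta\le\frac g4, \tag{5}
$$

and

$$
\text{either the network is oblivious, or }\ \sigma\ge8L\zeta\sqrt{mr}. \tag{6}
$$

Condition (5) implies $\alpha\tau L\le1/160$, $\alpha r\le5\ell/\gamma$ and $L\eta\le\theta/8$. Finally, set

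$$
M=\Big\lceil\max\Big\{\frac{32\Delta}{\alpha rg^2},\,18\log\frac2p\Big\}\Big\rceil,\qquad
K=Mr\le\frac1\alpha\Big(\frac{32\Delta}{g^2}+\frac{100\,\ell}{\gamma}\log\frac2p\Big). \tag{7}
$$

The analysis follows the centroid after a filtered copy of the noise has been subtracted:

$$
s^0=0,\qquad s^{k+1}=(1-\alpha L)s^k-\alpha\bar\xi^k,\qquad y^k=\bar x^k-s^k. \tag{8}
$$

Let $\mathcal G^t\in\mathcal F^t$ be the event that $\|\hat\xi^k\|_\infty\le N$ for all $k<t$ and $\|s^k\|\le N\sqrt{\alpha/(mL)}$ for all $k\le t$. On this event $y^k$ performs inexact gradient descent. The proof is in Section IV-B.

**Lemma III.1 (Consensus and descent).** *Let (5) hold. Then $\mathbb P[\mathcal G^T]\ge1-p/2$. On $\mathcal G^t$, for every $k\le t$,*

$$
y^k\in\mathcal S,\qquad \operatorname{diam}(\hat x^k)\le\zeta,\qquad \max_i\|x_i^k-y^k\|\le\eta,
$$

$$
y^{k+1}=y^k-\alpha\big(\nabla f(y^k)+b^k\big)\quad\text{with }\|b^k\|\le L\eta. \tag{9}
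$$

*On the same event,*

$$
\sum_{k<t}\|\nabla f(y^k)\|^2\le\frac{2\Delta}\alpha+tL^2\eta^2. \tag{10}
$$

Call a ball $B(z,\rho)$ *repelling* if one of the following holds:

- type (a): $\lambda_{\min}(\nabla^2f(z))\le-\gamma/2$ and $\rho=R$;
- type (b): $\lambda_{\min}(\nabla^2f(z))\le-\gamma$, no eigenvalue of $\nabla^2f(z)$ lies in $(-\gamma,0)$, and $\rho=\gamma/(8L_H)$.

The next lemma is the central step. It is proved in Section IV-C.

**Lemma III.2 (Escape).** *Let (5) and (6) hold, and let $B$ be a ball determined by $\mathcal F^t$. On the event that $B$ is repelling,*

$$
\mathbb P\big[\mathcal G^{t+r}\cap\{x_i^k\in B\text{ for all }i\text{ and }t\le k\le t+r\}\,\big|\,\mathcal F^t\big]\le\tfrac23 .
$$

Together, these lemmas give second-order stationarity without any landscape assumption.

**Theorem III.1.** *Let (5) and (6) hold and let $T\ge K$. With probability at least $1-p$, the event $\mathcal G^T$ occurs and, for some $k<K$, all of $y^k,x_1^k,\dots,x_m^k$ are $(\theta,\gamma)$-stationary.*

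*Proof.* Split the first $K$ iterations into $M$ blocks of length $r$. Call the block starting at $t$ *quiet* if $\sum_{k=t}^{t+r-1}\|\nabla f(y^k)\|^2\le rg^2$. On $\mathcal G^T$, relations (5), (7) and (10) give $\sum_{k<K}\|\nabla f(y^k)\|^2\le Kg^2/8$. Hence at most $M/8$ blocks fail to be quiet.

Call a block *stuck* if $B(y^t,R)$ is repelling of type (a) and the event in Lemma III.2 occurs for this ball. By that lemma and Proposition II.2b), fewer than $5M/6$ blocks are stuck, except with probability $p/2$. Since $1/8+5/6<1$, with probability at least $1-p$ the event $\mathcal G^T$ occurs and some quiet block is not stuck.

In that block, (9) and Cauchy–Schwarz give, for $t\le k\le t+r$,

$$
\|x_i^k-y^t\|\le\eta+\|y^k-y^t\|\le\frac g{4L}+\frac54\alpha rg\le\frac{13\,\ell g}{2\gamma}\le R.
$$

Because the block is not stuck, $\lambda_{\min}(\nabla^2f(y^t))>-\gamma/2$. As $L_HR\le\gamma/2$, we have $\nabla^2f\succeq-\gamma I$ on $B(y^t,R)$. Some $k$ in the block satisfies $\|\nabla f(y^k)\|\le g$, and then $\|\nabla f(x_i^k)\|\le g+L\eta\le\theta$ for all $i$. ∎

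Near the minimizers, the error contracts down to the level $\eta$. The proof is in Section IV-D.

**Lemma III.3 (Local contraction).** *Let Assumption II.5 and (5) hold. On $\mathcal G^T$, if $\operatorname{dist}(y^t,\mathcal X^\star)\le\delta$, then*

$$
\operatorname{dist}(y^k,\mathcal X^\star)\le\delta e^{-\alpha\mu(k-t)/2}+\frac{2L\eta}\mu\qquad(t\le k\le T).
$$

*If the balls $B(x^\star,\delta)$ are disjoint, the nearest point of $\mathcal X^\star$ is the same for all these $k$.*

We can now state the main result.

**Theorem III.2.** *Let Assumptions II.1–II.5 and conditions (5) and (6) hold, and let $T\ge K$. With probability at least $1-p$, for every $k\in[K,T]$ there is $x^\star\in\mathcal X^\star$ such that*

$$
\max_i\|x_i^k-x^\star\|\le\delta e^{-\alpha\mu(k-K)/2}+\frac{3L}\mu\,\eta,
\qquad \max_{i,j}\|x_i^k-x_j^k\|\le\zeta. \tag{11}
$$

*In the setting of Lemma II.1, $x^\star$ does not depend on $k$.*

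**Remark 2.** Theorem III.2 applies to the parameters chosen in [1], where $\sigma\asymp\alpha^7$, the horizon is $T\asymp\alpha^{-14}$, and $\log(1/p)=O(\alpha^{-2})$. These give $N=O(\alpha^6)$, $\eta=O(\alpha)$ and $\ell=O(\log(1/\alpha))$, so (5) holds for small $\alpha$. The same iterates are therefore $O(\alpha)$-close to one local minimizer from time

$$
O\Big(\frac1\alpha\Big(\log^4\frac1\alpha+\log\frac1\alpha\,\log\frac1p\Big)\Big)
$$

until time $T$.

*Proof of Theorem III.2.* On the event of Theorem III.1, some $y^t\in\mathcal S$ with $t<K$ is $(\theta,\gamma)$-stationary. By Assumption II.5 i), it lies within $\delta$ of $\mathcal X^\star$. Apply Lemma III.3, followed by the bounds $\|x_i^k-y^k\|\le\eta\le L\eta/\mu$ and $\operatorname{diam}(\hat x^k)\le\zeta$ of Lemma III.1. ∎

With finitely many stationary points, the factor $\ell^4$ implicit in (7) improves to $\ell$.

**Theorem III.3.** *In the setting of Lemma II.1, suppose that $f$ has finitely many stationary points. The constants of Assumptions II.2 and II.5 and a constant $E>0$ can be chosen, depending only on the costs and $x^0$, so that Theorem III.2 holds with*

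$$
K=Mr,\qquad M=\big\lceil\max\{32\Delta/E,\ 18\log(2/p)\}\big\rceil .
$$

*Proof.* Let $\mathcal Z$ be the set of stationary points. The assumptions remain valid when $\gamma$ and $\theta$ are decreased. Decrease $\gamma$ until no Hessian on $\mathcal Z$ has an eigenvalue in $(-\gamma,0)$. Choose $0<\rho\le\min\{\delta,\gamma/(16L_H)\}$ so that the balls $B(z,\rho)$, $z\in\mathcal Z$, are disjoint.

Call $x$ *far* if $\operatorname{dist}(x,\mathcal Z)\ge\rho/4$, and *near* otherwise. By coercivity, the infimum $g_0$ of $\|\nabla f\|$ over far points is positive. Put $E=\min\{g_0\rho/4,\ g_0^2/\gamma\}$, and decrease $\theta$ until $\theta\le\min\{g_0,\ L\rho,\ 100L_HE/\gamma\}$. Then $L\eta\le g_0$ and $\eta\le\rho/8$.

Work on $\mathcal G^T$, and now call a block quiet if $\alpha\sum_{k=t}^{t+r-1}\|\nabla f(y^k)\|^2\le E$. Bounding $g^2$ by the product of the two terms defining $g$ gives

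$$
\alpha rL^2\eta^2\le\frac{5\ell g^2}{16\gamma}\le\frac{\theta\gamma}{1600L_H}\le\frac E{16}.
$$

By (10), at most $2\Delta/E+M/16\le M/8$ blocks fail to be quiet.

Consider a quiet block. A step from a far point has length at most $2\alpha\|\nabla f(y^k)\|^2/g_0$, so these steps have total length at most $\rho/2$. A step from a near point has length at most $\alpha L(\rho/4+\eta)\le\rho/4$. Since $\alpha rg_0^2>E$, the block contains a near point. Let $z\in\mathcal Z$ be within $\rho/4$ of the first one.

All earlier points of the block are within $3\rho/4$ of $z$. Each later point is reached from the most recent near point by one near step followed by far steps. By induction and disjointness of the balls, that near point is within $\rho/4$ of $z$, so the later point is in $B(z,\rho)$. Thus $y^k\in B(z,\rho)$ and $x_i^k\in B(z,\gamma/(8L_H))$ for $t\le k\le t+r$.

Call a block stuck if $y^t\in B(z,\rho)$ for some $z\in\mathcal Z\setminus\mathcal X^\star$ and the event of Lemma III.2 occurs for $B(z,\gamma/(8L_H))$. This ball is determined by $\mathcal F^t$ and is repelling of type (b). As in Theorem III.1, with probability at least $1-p$ the event $\mathcal G^T$ occurs and some quiet block is not stuck. For that block $z\in\mathcal X^\star$, so $\operatorname{dist}(y^t,\mathcal X^\star)\le\delta$. Lemmas III.1 and III.3 now give (11). ∎

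**Corollary III.1 (Iteration complexity).** *Let Assumptions II.1–II.5 hold, let $\epsilon\in(0,1)$, and put $\Lambda=\log(e\,mn\tau/\epsilon)$. For suitable $\alpha$ and $\sigma$, with probability at least $1-p$, **NDGD** attains accuracy $\epsilon$ at a time $K_\epsilon$ that satisfies:*

i) *$K_\epsilon=O(\tau\Lambda^4/\epsilon+\tau\Lambda^6)$ on an oblivious network;*

ii) *$K_\epsilon=O(\tau\Lambda/\epsilon+\tau\Lambda^3)$ on an oblivious network in the setting of Theorem III.3;*

iii) *$K_\epsilon=O\big(\Lambda^7(\tau\sqrt n/\epsilon+mn\tau^2)\big)$ on an adaptive network.*

*The hidden constants depend only on $L,L_H,\Delta,D,\theta,\gamma,\mu,\delta,p$, and in ii) also on $E$.*

*Proof.* Let $\kappa\in(0,1)$ be a small constant, and put $\Lambda_\kappa=\Lambda\log(e/\kappa)$ and $T=\lceil\alpha^{-4}\rceil$. For both parameter choices below, $\ell$ and $\log(4mT/p)$ are $O(\Lambda_\kappa)$.

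For i) and ii), take

$$
\alpha=\frac\kappa\tau\min\{\epsilon,\Lambda^{-2}\},\qquad \sigma=\frac\alpha{\sqrt n}.
$$

Then $N=O(\alpha\sqrt{\Lambda_\kappa})=O(\sqrt\alpha)$, and hence $\eta=O(\alpha\tau)$.

For iii), take a constant $C\ge1$ and

$$
\alpha=\frac\kappa{\Lambda^3}\min\Big\{\frac\epsilon{\tau\sqrt n},\frac1{mn\tau^2}\Big\},\qquad \sigma=C\tau\sqrt{m\alpha\Lambda_\kappa}.
$$

If $N\le1$, then $8L\zeta\sqrt{mr}=O(\tau\sqrt{m\alpha\Lambda_\kappa})$ uniformly in $C$. Fix $C$ so large that $N\le1$ implies (6). Since $N=O(\tau\Lambda_\kappa\sqrt{mn\alpha})$, we have $N\le1$ for small $\kappa$. It follows that $\eta=O(\alpha\tau\sqrt n\,\Lambda_\kappa)$.

For both choices, $\alpha\tau\ell$, $\eta\ell^2$ and $\eta/\epsilon$ tend to zero with $\kappa$, uniformly in $m,n,\tau,\epsilon$. Thus (5) holds and $3L\eta/\mu\le\epsilon/2$ for small $\kappa$. The first term of (11) is at most $\epsilon/2$ from a time $K_\epsilon=K+O(\Lambda/\alpha)$ on. Here $K=O(\Lambda_\kappa^4/\alpha)$ in general and $K=O(\Lambda_\kappa/\alpha)$ in case ii). Finally, $K_\epsilon+\tau\le T$ for small $\kappa$. ∎

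The last two results show that these rates cannot be improved beyond logarithms, and that the order in $\epsilon$ in case ii) is exact. Both are proved in Section V.

**Proposition III.1.** *Let $m\ge2$, and let $W^k=W$ be symmetric, positive semidefinite and doubly stochastic, with second eigenvalue $\lambda_2<1$. There are scalar quadratic costs with $f_i''=1$ and $D=2$ for which the following holds when $x^0=1$. If, for some $\alpha$ and $\sigma$, **NDGD** attains accuracy $\epsilon\le1/8$ at time $K_\epsilon$ with probability above $1/2$, then*

$$
\epsilon\ge\frac{\alpha}{4(1-\lambda_2)},\qquad K_\epsilon\ge\frac{\log(1/\epsilon)}{8(1-\lambda_2)\,\epsilon}.
$$

**Theorem III.4.** *Let $m$ be a multiple of $3$, $n\ge18$ and $\tau\ge1$. There are costs and an initial point satisfying Assumptions II.1, II.2 and II.5 with absolute constants, and an adaptive network satisfying Assumption II.4, with the following properties.*

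i) *If $\alpha\tau\le1/(32m)$, then for every $T\ge1$ the centroid stays at distance at least $3$ from every local minimizer up to time $T$, with probability at least*

$$
1-3mT^2\exp\Big(-\frac{m\alpha\tau^2}{64\sigma^2}\Big).
$$

ii) *If, for some $\alpha$ and $\sigma$, **NDGD** attains accuracy $\epsilon\le1/(32m)$ at time $K_\epsilon$ with probability above $1/2$, then*

$$
K_\epsilon\sqrt{\log(6mK_\epsilon^2)}\ \ge\ \frac{\tau\sqrt n\,\log(1/\epsilon)}{42\,\epsilon}.
$$

**Remark 3.** While $N=O(1)$, the inequality in (6) asks for $\sigma^2$ of order $m\alpha\tau^2\ell$. Part i) shows that escape can take time exponential in $m\alpha\tau^2/\sigma^2$. The noise threshold is thus sharp in $m$, $\alpha$ and $\tau$, up to logarithms. For example, the level $\sigma\asymp\alpha^7$ works on every oblivious network, yet an adaptive network can delay escape for $\exp(\Omega(\alpha^{-13}))$ iterations.

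## IV. Proofs

### A. Proof of Lemma II.1

Let $\mathcal X^\star$ be the set of stationary points with a positive semidefinite Hessian. It is closed and bounded, and it contains all local minimizers, including a global one. By hypothesis the Hessian is positive definite at each of its points. These points are therefore isolated stationary points and local minimizers, so $\mathcal X^\star$ is finite.

Let $2\mu$ be the least Hessian eigenvalue over $\mathcal X^\star$, and put $\delta=\mu/L_H$. Then $\nabla^2f\succeq\mu I$ on each $B(x^\star,\delta)$, which gives Assumption II.5 ii). If two such balls met, $f$ would be strictly convex on a segment joining two stationary points. Hence the balls are disjoint.

Suppose that for every $j$ there were a $(1/j,1/j)$-stationary point at distance more than $\delta$ from $\mathcal X^\star$. These points would be bounded, since $\|\nabla f\|$ is coercive. A limit point would then belong to $\mathcal X^\star$, a contradiction. Thus i) holds for some $\theta\le\mu\delta$ and $\gamma\le L$.

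Finally, choose a finite $c$ larger than both $f(x^0)$ and the maximum of $f$ on the compact set $\{\|\nabla f\|\le\theta\}$. Then $\|\nabla f\|>\theta$ on $\{f=c\}$. The set $\mathcal S$ is bounded, so a finite $D$ exists by continuity. ∎

### B. Proof of Lemma III.1

Each $s^k$ is a centered isotropic Gaussian whose coordinates have variance at most

$$
\frac{\alpha^2\sigma^2}{m(1-(1-\alpha L)^2)}\le\frac{\alpha\sigma^2}{mL}.
$$

By Proposition II.2a), each of the $(m+1)T$ nontrivial inequalities defining $\mathcal G^T$ fails with probability at most $p/(4mT)$. Hence $\mathbb P[\mathcal G^T]\ge1-p/2$.

Work on $\mathcal G^t$ and put $S=N\sqrt{\alpha/(mL)}$, so that $\eta=\zeta+2S$ and $2LS\le N$. Suppose that $y^j\in\mathcal S$ and $\operatorname{diam}(\hat x^j)\le\zeta$ for all $j\le k$, where $k\le t$. This is true for $k=0$. Then $\|x_i^j-y^j\|\le\zeta+S\le\eta$ for $j\le k$. Averaging (2) and subtracting the recursion for $s^k$ gives (9), with

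$$
b^k=\frac1m\sum_i\big(\nabla f_i(x_i^k)-\nabla f_i(y^k)\big)-Ls^k,\qquad\|b^k\|\le L(\zeta+2S)=L\eta.
$$

Since $\alpha L\le1$, smoothness yields

$$
\begin{aligned}
f(y^{k+1})&\le f(y^k)-\alpha\langle\nabla f(y^k),\nabla f(y^k)+b^k\rangle+\frac\alpha2\|\nabla f(y^k)+b^k\|^2\\
&=f(y^k)-\frac\alpha2\|\nabla f(y^k)\|^2+\frac\alpha2\|b^k\|^2 .
\end{aligned}\tag{12}
$$

It remains to extend the induction hypothesis to $k+1$ when $k<t$.

If $\|\nabla f(y^k)\|\ge L\eta$, then (12) gives $y^{k+1}\in\mathcal S$. Otherwise the step has length at most $2\alpha L\eta$, so $\|\nabla f\|\le3L\eta<\theta$ along it. The step cannot meet $\{f=c\}$, and again $y^{k+1}\in\mathcal S$.

For $j\le k$, the stack with entries $\nabla f_i(x_i^j)+\xi_i^j$ has diameter at most $D+2L(\zeta+S)+2N\le D+3N+2L\zeta$. Proposition II.1 gives

$$
\operatorname{diam}(\hat x^{k+1})\le2\alpha\tau(D+3N+2L\zeta)=\frac\zeta2+4\alpha\tau L\zeta\le\zeta.
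$$

This completes the induction. Summing (12) proves (10). ∎

### C. Proof of Lemma III.2

Condition on $\mathcal F^t$, and let $B=B(z,\rho)$ be repelling. Put $H=\nabla^2f(z)$, and let $v$ be a unit eigenvector for $\lambda_{\min}(H)$.

Steps 1–3 show that on an oblivious network all agents remain in $B$ during $[t,t+r]$ with probability at most $3/5$. These steps apply to an arbitrary state $\hat x^t$ and use only the first inequality of (5). Step 4 treats adaptive networks.

*Step 1: the coupled trajectories.* Run a second copy $\hat x'$ from $\hat x^t$, with the same mixing matrices. Its noise is also the same, except that each $\xi_i^t$ is replaced by $\xi_i^t-2\langle\bar\xi^t,v\rangle v$. This replacement is an orthogonal reflection of $\mathbb R^{mn}$. Because the network is oblivious, the two copies have the same conditional law.

Suppose that both copies remain in $B$. Put $\hat d^j=\hat x'^{\,t+1+j}-\hat x^{t+1+j}$ for $0\le j\le r-1$. Every entry of $\hat d^0$ equals $av$, where $a=2\alpha\langle\bar\xi^t,v\rangle$. Moreover,

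$$
d_i^{j+1}=\sum_l w_{il}^{t+1+j}d_l^j-\alpha H_i^jd_i^j,
$$

where $H_i^j$ is the average of $\nabla^2f_i$ over a segment in $B$. Thus $\|H_i^j\|\le L$ and $\|H_i^j-\nabla^2f_i(z)\|\le L_H\rho$. Averaging over the agents gives $\bar d^{j+1}=(I-\alpha H)\bar d^j-\alpha e^j$, with

$$
e^j=\frac1m\sum_i\Big[\big(H_i^j-\nabla^2f_i(z)\big)\bar d^j+H_i^j\big(d_i^j-\bar d^j\big)\Big].
$$

Suppose that $P_0\le\dots\le P_j$ satisfy $\|\hat d^l\|_\infty\le2P_l$ for $l\le j$. Since $\operatorname{diam}(\hat d^0)=0$, Proposition II.1 and (5) imply

$$
\max_{l\le j+1}\operatorname{diam}(\hat d^l)\le8\alpha\tau LP_j\le\frac{P_j}{20},\qquad
\|e^j\|\le\Big(2L_H\rho+\frac\gamma{20\ell}\Big)P_j. \tag{13}
$$

*Step 2: growth of the difference.* For type (a), let $q=\|I-\alpha H\|=1-\alpha\lambda_{\min}(H)\ge1+\alpha\gamma/2$ and $P_j=q^j|a|$. We claim that

$$
\|\bar d^j-q^jav\|\le\tfrac12P_j,\qquad\|\hat d^j\|_\infty\le2P_j .
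$$

Both hold at $j=0$. If they hold up to $j\le r-2$, then (13) gives $\|e^l\|\le\gamma P_l/(10\ell)$ for $l\le j$. Therefore

$$
\|\bar d^{j+1}-q^{j+1}av\|\le\alpha\sum_{l\le j}q^{j-l}\|e^l\|\le\frac{\alpha r\gamma}{10\ell}P_j\le\tfrac12P_{j+1}.
$$

Also $\|\hat d^{j+1}\|_\infty\le\frac32P_{j+1}+\frac1{20}P_j\le2P_{j+1}$, which proves the claim.

For type (b), let $\Pi$ be the orthogonal projection onto the negative eigenspace of $H$. Put $P_j=\|\Pi\bar d^j\|$ and $Q_j=\|(I-\Pi)\bar d^j\|$, so that $P_0=|a|$ and $Q_0=0$. Assume that, up to index $j$, the $P_l$ are nondecreasing, $Q_l\le P_l$, and $\|\hat d^l\|_\infty\le2P_l$. Then (13) gives $\|e^j\|\le\gamma P_j/2$, and hence

$$
P_{j+1}\ge(1+\alpha\gamma)P_j-\frac{\alpha\gamma}2P_j=\Big(1+\frac{\alpha\gamma}2\Big)P_j,\qquad
Q_{j+1}\le Q_j+\frac{\alpha\gamma}2P_j\le P_{j+1}.
$$

Also $\|\hat d^{j+1}\|_\infty\le\sqrt2P_{j+1}+\frac1{20}P_j\le2P_{j+1}$, which closes the induction.

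*Step 3: anti-concentration.* We have $r-1\ge3\ell/(\alpha\gamma)$ and $\log(1+\alpha\gamma/2)\ge\alpha\gamma/3$. For either type, Step 2 therefore gives

$$
\tfrac12\exp(\ell)\,|a|\le\|\bar d^{r-1}\|\le2\rho\le\frac\gamma{4L_H}.
$$

By (3), this forces $|a|\le\alpha\sigma/(2\sqrt m)$. The variable $a$ is a centered Gaussian with standard deviation $2\alpha\sigma/\sqrt m$, so this has probability at most $1/(2\sqrt{2\pi})<1/5$.

The two events "the first copy remains in $B$" and "the second copy remains in $B$" have equal probability, and their intersection has probability at most $1/5$. Each thus has probability at most $3/5$.

*Step 4: adaptive networks.* Suppose that $\sigma\ge8L\zeta\sqrt{mr}$. Let

$$
h^k=\frac1m\sum_i\big(\nabla f_i(x_i^k)-\nabla f_i(\bar x^k)\big)
$$

if this vector has norm at most $L\zeta$, and let $h^k=0$ otherwise. Then $h^k$ is $\mathcal F^k$-measurable. Define

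$$
u^t=\bar x^t,\qquad u^{k+1}=u^k-\alpha\big(\nabla f(u^k)+h^k+\bar\xi^k\big).
$$

On $\mathcal G^{t+r}$, Lemma III.1 shows that no truncation occurs, so $u^k=\bar x^k$ for $t\le k\le t+r$. Since $B$ is convex, the event in the lemma implies the event $\mathcal A$ that $u^k$ remains in $B$ during $[t,t+r]$.

Let $\mathbb Q$ have density

$$
Z=\prod_{k=t}^{t+r-1}\exp\Big(-\frac m{\sigma^2}\langle h^k,\bar\xi^k\rangle-\frac m{2\sigma^2}\|h^k\|^2\Big)
$$

with respect to the conditional law $\mathbb P$. Given $\mathcal F^k$, the $k$th factor has mean one and shifts the mean of $\bar\xi^k$ to $-h^k$. Under $\mathbb Q$, the vectors $h^k+\bar\xi^k$ are therefore independent with law $\mathcal N(0,\sigma^2I_n/m)$.

Thus, under $\mathbb Q$, the sequence $u^k$ is **NDGD** with one agent, cost $f$, and noise level $\sigma/\sqrt m$. This substitution leaves $\ell$, $r$ and $R$ unchanged, so Steps 1–3 give $\mathbb Q[\mathcal A]\le3/5$. Finally,

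$$
\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathbb E[-\log Z]\le\frac{mrL^2\zeta^2}{2\sigma^2}\le\frac1{128}.
$$

Pinsker's inequality yields $\mathbb P[\mathcal A]\le3/5+1/16<2/3$. ∎

### D. Proof of Lemma III.3

Suppose that $\operatorname{dist}(y^k,\mathcal X^\star)\le\delta$. Let $x^\star$ be a nearest point and put $v=y^k-x^\star$. Then $\nabla f(y^k)=Av$, where $A=\int_0^1\nabla^2f(x^\star+uv)\,du$.

Since $\nabla^2f(x^\star)\succeq0$ and $L_H\delta\le\mu$, we have $-\mu I\preceq A\preceq LI$. Hence $A^2\preceq(L-\mu)A+\mu LI$. Assumption II.5 ii) states that $\mu\|v\|^2\le\langle v,Av\rangle$, so $\|Av\|^2\le2L\langle v,Av\rangle$. It follows that

$$
\|v-\alpha Av\|^2\le\|v\|^2-2\alpha(1-\alpha L)\langle v,Av\rangle\le(1-\alpha\mu)\|v\|^2 .
$$

By (9) and $L\eta\le\theta/8\le\mu\delta/8$,

$$
\|y^{k+1}-x^\star\|\le\Big(1-\frac{\alpha\mu}2\Big)\|v\|+\alpha L\eta\le\delta .
$$

The argument can therefore be repeated, and iterating the first inequality gives the stated bound. Since $y^{k+1}\in B(x^\star,\delta)$, the nearest minimizer cannot change when these balls are disjoint. ∎

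## V. Worst-Case Examples

Both examples use the following consequence of symmetry. If a scalar Gaussian $G$ satisfies $\mathbb P[|G|\le u]>1/2$, then $|\mathbb EG|\le u$.

### A. Quadratic Costs on a Fixed Network

*Proof of Proposition III.1.* Choose $v$ with $Wv=\lambda_2v$, $\sum_iv_i=0$ and $\max_i|v_i|=1$. Let $f_i(x)=\frac12x^2-v_ix$, so that $0$ is the only minimizer of $f$. The iterates are Gaussian, with

$$
\mathbb Ex_i^k=(1-\alpha)^k+\omega_kv_i,\qquad\omega_0=0,\qquad\omega_{k+1}=(\lambda_2-\alpha)\omega_k+\alpha .
$$

The hypothesis gives $|\mathbb Ex_i^k|\le\epsilon$ for all $i$ at $k=K_\epsilon$ and $k=K_\epsilon+1$. Averaging over $i$ gives $|1-\alpha|^k\le\epsilon$, and hence $|\omega_k|\le2\epsilon$, at both times. The recursion then implies $\alpha\le4\epsilon\max\{1,\alpha\}$, so $\alpha\le1/2$.

Consequently $|\lambda_2-\alpha|\le1-\alpha$, and

$$
2\epsilon\ge\omega_{K_\epsilon}=\alpha\,\frac{1-(\lambda_2-\alpha)^{K_\epsilon}}{1-\lambda_2+\alpha}\ge\frac{\alpha(1-\epsilon)}{1-\lambda_2+\alpha}.
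$$

This yields $\alpha\le4\epsilon(1-\lambda_2)$. The time bound follows from $e^{-2\alpha K_\epsilon}\le(1-\alpha)^{K_\epsilon}\le\epsilon$. ∎

### B. A Network That Stabilizes a Saddle Point

Write $x=(a,z)\in\mathbb R\times\mathbb R^{n-1}$. Divide the agents into three equal groups, with respective costs

$$
a+\tfrac12\|z\|^2,\qquad-a+\tfrac12\|z\|^2,\qquad3\cos a+\tfrac12\|z\|^2 .
$$

Then $f=\cos a+\frac12\|z\|^2$. The origin is a strict saddle point, and the local minimizers are $((2j+1)\pi,0)$, $j\in\mathbb Z$. Start at $x^0=(0,z^0)$ with $\|z^0\|=1$.

The assumptions hold with

$$
L=L_H=3,\quad \Delta=\tfrac52,\quad c=\infty,\quad D=4,\quad\gamma=\mu=\tfrac12,\quad\delta=\tfrac16,\quad\theta=\tfrac1{12}.
$$

Indeed, a $(\theta,\gamma)$-stationary point has $\cos a<0$. Both parts of Assumption II.5 then follow from $t\sin t\ge t^2/2$ for $|t|\le\pi/2$.

Let $a_i^k$ be the first coordinate of agent $i$, and let $u^k$ be its average over all agents. Let $d^k$ be its average over group 2 minus its average over group 1. For $\varsigma=\pm1$, define

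$$
V_\varsigma=\frac13\mathbf 1_3\mathbf 1_3^\top+\frac\varsigma8\begin{pmatrix}1\\1\\-2\end{pmatrix}\begin{pmatrix}-1&1&0\end{pmatrix}.
$$

Both matrices are positive and doubly stochastic, with Dobrushin coefficient $3/8$. Take $W^k=I_m$ unless $k$ is a multiple of $\tau$, and set

$$
W^{j\tau}=V_{\varsigma_j}\otimes\tfrac3m\mathbf 1_{m/3}\mathbf 1_{m/3}^\top,\qquad
\varsigma_j=\begin{cases}1,&u^{j\tau}\ge0,\\-1,&u^{j\tau}<0.\end{cases}
$$

This network satisfies Assumption II.4. At time $j\tau$, groups 1 and 2 receive the same mixed value, while the first coordinate received by group 3 is $u^{j\tau}-\frac14\varsigma_jd^{j\tau}$. Near the saddle point, this places group 3 on the side opposite to the centroid, where its gradient pulls the centroid back.

*Proof of Theorem III.4 i).* Put $\beta=\alpha\tau$, so that $\beta\le1/(32m)\le1/96$. In this proof, $\xi_i^k$ denotes the first coordinate of the noise. Let $\mathcal E$ be the event that, for all $0\le s<t\le T$,

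$$
\Big|\sum_{k=s}^{t-1}\bar\xi^k\Big|\le\frac\tau8+\frac{\beta(t-s)}{16},
\qquad\text{and}\qquad
\max_i\Big|\sum_{k=s}^{t-1}\xi_i^k\Big|\le\frac\tau{32}\ \text{ if }t-s\le\tau. \tag{14}
$$

The square of the first threshold is at least $\tau\beta(t-s)/32$. Each inequality of the first kind thus fails with probability at most $2\exp(-m\tau\beta/(64\sigma^2))$. For a given agent, each inequality of the second kind fails with probability at most $2\exp(-\tau/(2048\sigma^2))$. This is no larger, since $m\beta\le1/32$. A union bound gives

$$
\mathbb P[\mathcal E]\ge1-3mT^2\exp\Big(-\frac{m\alpha\tau^2}{64\sigma^2}\Big).
$$

Work on $\mathcal E$. Groups 1 and 2 have constant derivatives $\pm1$ in the first coordinate. Hence $d^0=0$, and $|d^{j\tau}-2\beta|\le\beta/16$ whenever $0<j\tau\le T$.

We prove by induction on $t\le T$ that $|u^t|\le\beta/4$ and that $|a_i^t|\le\beta$ in group 3. Both hold at $t=0$. Suppose they hold before time $t$. For an agent of group 3 and $k\le t$ with $j\tau<k\le(j+1)\tau$,

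$$
a_i^k=u^{j\tau}-\tfrac14\varsigma_jd^{j\tau}+\alpha\sum_{l=j\tau}^{k-1}\big(3\sin a_i^l-\xi_i^l\big).
$$

The last term has modulus at most $3\beta^2+\beta/32\le\beta/16$. Therefore $|a_i^k|\le(\frac14+\frac{33}{64}+\frac1{16})\beta<\beta$. If $u^{j\tau}>0$, then $j\ge1$ and

$$
a_i^k\le\Big(\frac14-\frac{31}{64}+\frac1{16}\Big)\beta\le-\frac\beta8,
\qquad\text{so}\qquad\sin a_i^k\le-\frac\beta{16}. \tag{15}
$$

The centroid obeys

$$
u^{k+1}=u^k+\frac{3\alpha}m\sum_{i\in\text{group 3}}\sin a_i^k-\alpha\bar\xi^k .
$$

Up to time $t$, it thus moves by at most $\beta^2+\beta/32\le\beta/24$ over any $\tau$ or fewer consecutive steps.

Suppose that $u^t>\beta/4$, and let $s<t$ be the last time with $u^s\le0$. Then $s'=s+2\tau$ satisfies $s'<t$ and $u^{s'}\le\beta/12$. For $s'\le k<t$, the last multiple of $\tau$ strictly before $k$ lies in $(s,t)$, so (15) applies. With (14), this gives

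$$
u^t\le\frac\beta{12}-\frac{\alpha\beta(t-s')}{16}+\alpha\Big(\frac\tau8+\frac{\beta(t-s')}{16}\Big)=\frac{5\beta}{24}<\frac\beta4,
$$

a contradiction. The case $u^t<-\beta/4$ is symmetric, so the induction is complete. The centroid therefore stays at distance at least $\pi-\beta/4>3$ from every local minimizer. ∎

*Proof of Theorem III.4 ii).* The interval $[K_\epsilon,K_\epsilon+\tau]$ contains some $j\tau$ with $j\ge1$. Whatever signs the network selects, $d^{j\tau}$ is Gaussian with mean $2\alpha\tau$. Accuracy $\epsilon$ requires $|d^{j\tau}|\le2\epsilon$, so $\alpha\tau\le\epsilon\le1/(32m)$.

The average of the $z$-coordinates does not depend on the network. At time $K_\epsilon$ it has law $\mathcal N\big((1-\alpha)^{K_\epsilon}z^0,\ \nu^2I_{n-1}\big)$, where

$$
\nu^2=\frac{\alpha\sigma^2\big(1-(1-\alpha)^{2K_\epsilon}\big)}{m(2-\alpha)}.
$$

Its norm is at most $\epsilon$ with probability above $1/2$. The component along $z^0$ gives $(1-\alpha)^{K_\epsilon}\le\epsilon$, and hence

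$$
K_\epsilon\ge\frac{\log(1/\epsilon)}{2\alpha},\qquad\nu^2\ge\frac{\alpha\sigma^2}{3m}. \tag{16}
$$

The component orthogonal to $z^0$ has squared norm distributed as $\nu^2\chi^2_{n-2}$. By Chebyshev's inequality, $\mathbb P[\chi^2_{n-2}\le(n-2)/2]\le8/(n-2)\le1/2$. Thus $\epsilon^2\ge(n-2)\nu^2/2\ge4n\nu^2/9$.

On the other hand, part i) with $T=K_\epsilon$ rules out success with probability above $1/2$ unless

$$
\sigma^2\ge\frac{m\alpha\tau^2}{64\log(6mK_\epsilon^2)}.
$$

Combining these estimates gives $\epsilon^2\ge n\alpha^2\tau^2/\big(432\log(6mK_\epsilon^2)\big)$. Hence $\alpha\le21\,\epsilon\sqrt{\log(6mK_\epsilon^2)}/(\tau\sqrt n)$, and the first inequality of (16) completes the proof. ∎

## VI. Conclusions and Discussion

On oblivious directed and switching networks, **NDGD** approaches a local minimizer of a strict saddle objective at the same worst-case rate in $\epsilon$ as for strongly convex quadratics. The rates agree up to logarithms in general, and up to a problem-dependent constant when there are finitely many stationary points. A network that reacts to the iterates imposes a minimum noise level, which raises the complexity by a factor of order $\sqrt n$.

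The lower bounds concern iteration (2) with constant $\alpha$ and $\sigma$. They do not restrict methods that vary these parameters or track gradients. We have not determined the best power of the logarithm in Theorem III.2, or whether the additive term $mn\tau^2$ in Corollary III.1 is necessary.
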